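# Almost sure uniform rates of robust regression for twice-censored data with adversarial outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the model $T=m(X)+\varepsilon$, with $\varepsilon$ independent of $X\in\mathbb R^d$, when the response is twice-censored and up to $k_n$ of the $n$ records are replaced arbitrarily, where $\log n\le k_n=o(n)$. We assume the support condition of Djelladj, Benseradj and Guessoum (2026), a design density bounded below on a cube, and Hölder smoothness of order $s$. We construct an estimator that uses $s$ and $k_n$ but neither the error law nor the censoring laws. Its almost sure uniform error is at most of order $(\log n/n)^{s/(2s+d)}+(k_n/n)^{s/(s+d)}$, and can be polynomially smaller for irregular errors. For estimating $m$ up to an additive constant, our rate is minimax, without logarithmic loss, for every error density that is log-concave, has finite Fisher information, or has bounded variation and a jump. When $s\le d$ it is locally minimax at every error law. The additive constant costs a further $\sqrt{\log n/n}+k_n/n$. The estimator is not computationally efficient.

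**Key Words:** Adversarial contamination, M-estimator, Minimax rate, Robust regression, Twice-censoring.

**Mathematical Subject Classification:** 62G08, 62G20, 62G35, 62N01.

## 1. Introduction

M-estimators were designed by Huber (1964) to limit the effect of aberrant observations, and Härdle (1984) studied their kernel versions. Consider the model

$$T=m(X)+\varepsilon,\qquad \varepsilon\text{ independent of }X,\qquad \mathbb E\,\psi(\varepsilon)=0, \tag{1}$$

where $\psi$ is a monotone score. Depending on $\psi$, the function $m$ is a conditional mean, a conditional quantile or a Huber-type regression function.

Lifetimes are often censored. Under right-censoring, Lemdani and Ould-Saïd (2017) studied a kernel M-estimator, and Maillot and Viallon (2009) proved exact uniform laws of the logarithm for weighted kernel regression. Under the twice-censoring scheme of Patilea and Rolin (2006), Kebabi and Messaci (2012) obtained uniform rates for the conditional mean. For the same scheme, the main theorem of Djelladj, Benseradj and Guessoum (2026) bounds the uniform error of a kernel M-estimator by

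$$O\Big(\sqrt{\log n/(nh_n^d)}+h_n^2\Big)\quad\text{a.s.} \tag{2}$$

This bound is never of smaller order than $(\log n/n)^{2/(4+d)}$. It concerns samples without outliers; resistance to outliers is examined there numerically.

Two other lines of work deal with complete data. The first allows corrupted observations. Zhao and Wan (2024) obtained nearly optimal uniform rates for a Huber kernel estimator of a Lipschitz function, and Li and Neykov (2026) studied minimax risks over classes of noise laws. These rates correspond to the worst noise in a class. In many contaminated models the optimal rate is the sum of the clean rate and a total variation modulus (Chen, Gao and Ren, 2018).

The second line exploits the error law. Sharp endpoints give faster rates (Hall and Van Keilegom, 2009; Jirak, Meister and Reiß, 2014), also in the uniform norm (Drees, Neumeyer and Selk, 2019; Selk, Tillier and Marigliano, 2022). The estimators concerned use local extremes, which one outlier can move. Adaptation to unknown noise has been studied for a location parameter (Compton and Valiant, 2025; Wang and Gao, 2026), for linear regression (Compton and Schramm, 2026) and for local polynomials (Young, Shah and Samworth, 2026). The ρ-estimators of Baraud, Birgé and Sart (2017) accommodate both irregular errors and contamination, under an integrated Hellinger-type loss.

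Our aim is to find the uniform rate when censoring, outliers and an unknown error law are present together. Under the assumptions of Section 3, with $s=2$, we improve (2) in three ways.

1. The rate $(\log n/n)^{2/(4+d)}$ survives order $n^{2/(4+d)}(\log n)^{(2+d)/(4+d)}$ arbitrary outliers. This number is optimal for every error density of bounded variation.
2. With fewer outliers, irregular errors give faster rates, and the estimator attains them without knowing the type or position of the irregularity.
3. For $m$ up to a constant, the rate has a matching lower bound in the cases listed in the abstract. For some densities it is of larger order than the sum of the clean rate and the total variation term.

To our knowledge, the rates for irregular errors with polynomially many outliers are new even without censoring.

Section 2 describes the model and the estimator. Section 3 contains the assumptions and the upper bounds, Section 4 the lower bounds, and Section 5 explicit rates. Section 6 concludes. All proofs are in the Appendix.

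## 2. Model and estimator

Let $T,L,R$ be nonnegative, with continuous distribution functions $F^T,F^L,F^R$, and write $S=1-F$. The elements $(X,T)$, $L$ and $R$ are independent. Put $Y=\max(\min(T,R),L)$ and

$$\delta=\begin{cases}0&\text{if } L<T<R,\\ 1&\text{if } L<R<T,\\ 2&\text{if }\min(T,R)\le L.\end{cases}$$

Under Assumption **C** below, the weight $W=\mathbf 1_{\{\delta=0\}}/(F^L(Y)S^R(Y))$ is bounded and $\mathbb E[W\mid X,T]=1$.

The *clean sample* consists of iid copies $(Y_i,\delta_i,X_i)$, $i\le n$. We observe triplets $(Y_i^*,\delta_i^*,X_i^*)$ that agree with the clean ones for all but at most $k_n$ indices. These indices and the new values may be random and may depend on the whole clean sample. We write

$$\nu=\frac{\log n}{n},\qquad \kappa=\frac{k_n}{n},\qquad \tau=\frac{\log n}{k_n}.$$

We estimate $m$ on $\Omega=[0,1]^d$, and $\operatorname{osc}(g)=\sup_\Omega g-\inf_\Omega g$. A number is *dyadic* if it belongs to $\{1,1/2,1/4,\dots\}$. For dyadic $h$, let $\mathcal D_h$ be the partition of $\Omega$ into cubes of side $h$.

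Let $\ell=\lceil s\rceil-1$, and let $g_B$ be the Taylor polynomial of degree $\ell$ of $g$ at the centre of a cube $B$. We scale the Hölder norm $\|g\|_s$ on $\Omega$ so that $|g|\le\|g\|_s$ and $|g-g_B|\le\|g\|_sh^s$ on every cube $B\subset\Omega$ of side $h$.

Let $Z=\sum_{j\ge1}2^{-j}U_j$, with $U_j$ independent and uniform on $[0,1]$. Split the indices into two fixed halves $\mathcal I_1,\mathcal I_2$. The estimator is built in four steps.

**Weights.** In each half, let $H_j^*$ be the empirical subdistribution of the $Y_i^*$ with $\delta_i^*=j$, and let $H^*$ be the empirical distribution function of all the $Y_i^*$. Following the hazard identities of Patilea and Rolin (2006), set

$$\widehat F(t)=\exp\Big(-\int_{(t,\infty)}\frac{dH_2^*}{H^*}\Big),\quad \widehat V(t)=\kappa+\widehat F(t)\int_{[t,\infty)}\frac{d(H_0^*+H_1^*)}{\widehat F},\quad \widehat\Lambda(t)=\int_{(-\infty,t]}\frac{dH_1^*}{\widehat V}.$$

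Give weight $\widehat W_i=0$ to the censored records, and to the $k_n$ smallest and $k_n$ largest uncensored responses. For the other records take $\widehat W_i$ proportional to $e^{\widehat\Lambda(Y_i^*)}/\widehat F(Y_i^*)$, so that the weights average to one over the half.

**Scores.** Consider all indices $(r,h,K)$ with $r\ge n^{-s}$ and $h\ge n^{-1/d}$ dyadic, and $1\le K\le h^{-d}$ an integer. A *score* is a function $\phi=\sum_{j\le K}\phi_j\mathbf 1_{A_j}$, where the $A_j$ are disjoint, possibly empty, intervals of the form $(\cdot,\cdot]$ and $|\phi_j|\le\tau$. For an integer $a$ with $|a|\le6$, put

$$\phi^{[a]}(y)=\mathbb E\,(\phi+a\phi^2)(y+rZ).$$

Let $\Theta$ be the set of triples $(\phi,p,t)$ in which $\phi$ is a score, $p$ is a polynomial of degree at most $\ell$ on each cube of $\mathcal D_h$, and $0\le t\le r$. All endpoints, heights, coefficients and $t$ are restricted to the grid $n^{-s-3}\mathbb Z\cap[-n,n]$. Thus $\log|\Theta|\le Ch^{-d}\log n$. Let $\widehat\Pi$ be the probability on $\Theta$ proportional to $\exp\widehat{\mathcal L}$, where

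$$\widehat{\mathcal L}(\phi,p,t)=\sum_{i\in\mathcal I_1,\,X_i^*\in\Omega}\widehat W_i\Big\{\phi^{[-4]}\big(Y_i^*-p(X_i^*)+t\big)-\phi^{[4]}\big(Y_i^*-p(X_i^*)\big)\Big\}.$$

This probability favours scores that react strongly to a small shift of the residuals.

**Shape.** For a cube $B$, let $\widehat\Psi_B(\phi^{[a]},p)$ be the average of $\widehat W_i\,\phi^{[a]}(Y_i^*-p(X_i^*))$ over the $i\in\mathcal I_2$ with $X_i^*\in B$. An empty average is zero. A score *accepts* a pair $(g,M)$ if

$$\inf_{|v|\le Mh^s}\widehat\Psi_B(\phi^{[-1]},g_B-u-v)\le\sup_{|v|\le Mh^s}\widehat\Psi_{B'}(\phi^{[1]},g_{B'}-u-v)+\frac{M\log n}{nh^d} \tag{3}$$

for all $B,B'\in\mathcal D_h$ and $|u|\le n^2$. The pair is *admissible* if $\|g\|_s\le M$ and, for every index $(r,h,K)$, the accepting scores have $\widehat\Pi$-probability at least $1/2$.

Let $\widehat M$ be the smallest positive integer that occurs in an admissible pair. It exists because $(0,M)$ is admissible for large $M$. Let $\widehat g$ be any function such that $(\widehat g,\widehat M)$ is admissible.

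**Level.** The estimator is $\widehat m=\widehat g+\widehat c$, where, with $\sup\emptyset=-n$,

$$\widehat c=\sup\Big\{t\in[-n,n]:\sum_{i\in\mathcal I_2,\,X_i^*\in\Omega}\widehat W_i\,\psi\big(Y_i^*-\widehat g(X_i^*)-t\big)>0\Big\}. \tag{4}$$

**Remark 2.1.** Several ingredients come from earlier work.

- Clipping a test score according to the contamination is due to Huber (1965).
- Smoothing the noise before measuring its information follows Gupta et al. (2022).
- Hellinger distances witnessed by finitely many intervals appear in Compton and Valiant (2025).
- Choosing the simplest function that passes residual tests is in the spirit of Davies and Kovac (2001).
- Hall and Van Keilegom (2009) noted that a curve can be easier to estimate up to a constant.
- The stability of exponential weights, and its use against overfitting, come from McSherry and Talwar (2007) and Dwork et al. (2015). We need it because outliers in the first half may depend on the second half.

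## 3. Assumptions and main results

Let $a_V,b_V$ denote the endpoints of the support of a variable $V$, and let $P$ be the law of $\varepsilon$. The letters $c,C$ denote positive constants that may depend on the model, but not on $n$ or $\tau$. In model (1) we assume:

**C** $\max(a_L,a_R)<a_T$ and $b_T<b_R$.

**D** $X$ has a density bounded below by $l_0>0$ on $\Omega$, and $\|m\|_s<\infty$ for a given $s>0$.

**O** $k_n$ is a given integer with $\log n\le k_n=o(n)$.

**M** $\psi:\mathbb R\to\mathbb R$ is nondecreasing, and $|\mathbb E\,\psi(\varepsilon+t)|\ge c|t|$ for small $|t|$.

**Discussion on assumptions.** Assumption **C** is condition (13) of Djelladj et al. (2026). It makes $T$ and $\varepsilon$ bounded. Assumption **O** covers clean samples, since $k_n$ is only an upper bound. Assumption **M** does not require $\psi$ to be Lipschitz or continuous.

For a score that does not depend on $x$, the hypotheses of those authors give **D** with $s=2$ on small cubes. Indeed, with $l$ the design density, they take $l(x)\mathbb E\psi(\varepsilon+m(x)-\theta)$ to be $C^2$ in $x$ near their compact set. After mollification in $\theta$, the implicit function theorem shows that $m$ is $C^2$, and then $l$ is continuous. Their P(iii) gives **M**. A general compact set is handled by covering it with finitely many cubes.

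The independence in (1) is part of their model. Their proof does not use it, whereas ours does.

The rate is defined through a clipped version of the squared Hellinger distance. For $x,y\ge0$, let

$$\Delta(x,y)=\frac{(x-y)^2}{x+y+|x-y|/\tau},\qquad \Delta(0,0)=0.$$

For a law $Q$, let $Q_r$ be its convolution with the law of $rZ$, and put

$$\omega_K(Q,r)=\sup_{0\le t\le r}\ \sup_{A_1,\dots,A_K}\ \sum_{j\le K}\Delta\big(Q(A_j-t),Q(A_j)\big),\qquad \Gamma(r,K)=\omega_K(P_r,r).$$

The second supremum is over disjoint intervals. These quantities depend on $n$ through $\tau$.

Let $K_r=\lceil r^{-d/s}\rceil$. Given a constant $C_0\ge1$, define $\rho_n$ as the largest dyadic $r$ such that

$$n\,r^{d/s}\,\Gamma(r,K_r)\le C_0\log n. \tag{5}$$

By Lemma A1, for every $P$,

$$\rho_n=O(\bar\rho_n),\qquad\text{where}\qquad \bar\rho_n=\Big(\frac{\log n}{n}\Big)^{\frac{s}{2s+d}}+\Big(\frac{k_n}{n}\Big)^{\frac{s}{s+d}}.$$

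We also need a neighbourhood of the model. Let $\mathcal M_n$ consist of the functions $m'$ that equal $m$ outside $\Omega$ and satisfy $\|m'-m\|_s\le1$ and $|m'-m|\le\bar\rho_n$. Let $\mathcal N_n$ consist of the models with continuous $F^T$, regression function in $\mathcal M_n$ and error law $P*\mu$, where $\mu$ is any law on $[-2\rho_n,2\rho_n]$. The laws of $X,L,R$ are unchanged. No centring is imposed in $\mathcal N_n$, since the oscillation ignores constants.

**Proposition 3.1.** *Assume **C**, **D** and **O**, and let $C_0$ be large enough. There is $C$ such that, for large $n$, with probability at least $1-n^{-2}$ over the clean sample,*

$$\operatorname{osc}(\widehat g-m)\le C\rho_n\quad\text{for every contamination.}$$

*The same holds, with the same $C$ and $\rho_n$, in every model of $\mathcal N_n$, with its regression function in place of $m$.*

From now on, $C_0$ is such a constant. The estimator does not use it.

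**Theorem 3.1.** *Under **C**, **D**, **O** and **M**, almost surely and uniformly over all contaminations,*

$$\sup_{x\in\Omega}|\widehat m(x)-m(x)|=O\Big(\rho_n+\sqrt{\frac{\log n}{n}}+\frac{k_n}{n}\Big)=O(\bar\rho_n).$$

**Remark 3.1.** The bound is $O((\log n/n)^{s/(2s+d)})$ whenever $k_n=O(k_n^\star)$, where

$$k_n^\star=n^{\frac{s}{2s+d}}(\log n)^{\frac{s+d}{2s+d}}.$$

For $s=2$ this is the best value that (2) can take on clean data. Section 5 gives cases where the bound is polynomially smaller.

**Remark 3.2.** If the independence in (1) is in doubt, take any estimator $\check m$ with almost sure uniform error $o(b_n)$. Project $\widehat m(x)$ onto $[\check m(x)-b_n,\check m(x)+b_n]$. For large $n$ this does not increase the error, and it keeps the error below $2b_n$ whether or not independence holds.

### 3.1. Return to classical regression

The score $\psi(u)=u$ satisfies **M**, so Theorem 3.1 applies to $m(x)=\mathbb E[T\mid X=x]$. A bounded $\psi$ is unnecessary because the trimming keeps every retained response in $[a_T,b_T]$.

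All our results also hold for complete data with bounded $T$. In that case we take $\widehat W_i=1$ for every untrimmed record, and Lemma A2 holds with $W_i=W_i^\circ=1$.

## 4. Optimality of the rate

For a law $Q$ with density $f$, let

$$\omega(Q,r)=\sup_{0\le t\le r}\int\Delta\big(f(y-t),f(y)\big)\,dy.$$

We call $r_n$ a *lower rate* for a given error law if there is $c>0$ with the following property. For large $n$, every estimator $\tilde m$ satisfies

$$\mathbb P\big(\operatorname{osc}(\tilde m-m')\ge cr_n\big)\ge\tfrac12$$

for some regression function $m'\in\mathcal M_n$ and some contamination. The estimator may know the laws of the error, the design and the censoring variables. Since $\operatorname{osc}(g)\le2\sup|g|$, a lower rate also applies to the uniform error.

**Theorem 4.1.** *Assume **C**, **D** and **O**.*

*(i) Suppose that $P$ has a density of one of the following kinds:*

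- *(a) with finite Fisher information;*
- *(b) of bounded variation, with at least one jump;*
- *(c) log-concave;*
- *(d) proportional to $(1-y^2)_+^{\alpha-1}$ with $0<\alpha<1$, up to location and scale.*

*Then $\rho_n$ is a lower rate for $P$, and it has the same order as the solution $r$ of*

$$n\,r^{d/s}\,\omega(P,r)=\log n. \tag{6}$$

*(ii) If $s\le d$, then for every $P$, $\rho_n$ is a lower rate for the error law $P_{2\rho_n}$. Hence $\rho_n$ is the minimax rate over $\mathcal N_n$ for the oscillation loss.*

*(iii) If $P$ has a density of bounded variation, then $(k_n/n)^{s/(s+d)}$ is a lower rate for $P$. Hence the rate $(\log n/n)^{s/(2s+d)}$ is attainable if and only if $k_n=O(k_n^\star)$.*

**Remark 4.1.** When $P$ is unknown, the last two terms of Theorem 3.1 are also needed in the minimax sense, up to the factor $\sqrt{\log n}$. Let $\psi$ be Lipschitz with $\mathbb E\psi^2(\varepsilon)>0$. Put $dP'=(1+\epsilon_n\psi)\,dP$ with $\epsilon_n=c\max(n^{-1/2},\kappa)$. Then $\int\psi\,dP'=\epsilon_n\mathbb E\psi^2(\varepsilon)$, so the regression function moves by at least a constant times $\epsilon_n$. If $\kappa\le n^{-1/2}$, the two samples have bounded $\chi^2$-divergence. Otherwise, for small $c$, they can be coupled to differ in at most $k_n$ records with probability tending to one.

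## 5. Explicit rates

**Corollary 5.1.** *Under **C**, **D** and **O**, the minimax rate $\rho_n$ for the oscillation loss has the following order.*

| Error density, up to location and scale | Order of $\rho_n$ |
|---|---|
| Finite Fisher information | $(\log n/n)^{\frac{s}{2s+d}}+(k_n/n)^{\frac{s}{s+d}}$ |
| $\propto(1-y^2)_+^{\alpha-1}$, $1<\alpha<2$ | $\big(k_n^{2-\alpha}(\log n)^{\alpha-1}/n\big)^{\frac{s}{\alpha s+d}}+(k_n/n)^{\frac{s}{s+d}}$ |
| Bounded variation, with a jump | $(k_n/n)^{\frac{s}{s+d}}$ |
| $\propto(1-y^2)_+^{\alpha-1}$, $0<\alpha<1$ | $(k_n/n)^{\frac{s}{\alpha s+d}}$ |

Take $s=2$, $d\ge2$ and a density as in the third row; the jump may lie inside the support. Theorem 3.1 then gives the uniform rate $(k_n/n)^{2/(2+d)}$. This is smaller than (2) whenever $k_n=o(k_n^\star)$, although (2) assumes clean data.

The second row shows that sampling error and contamination interact. Without outliers, the rate $(\log n/n)^{s/(\alpha s+d)}$ is attainable. The total variation term, that is, the height of a bump that $k_n$ outliers can erase completely, is $(k_n/n)^{s/(s+d)}$. For $\log n\ll k_n\ll k_n^\star$, the minimax rate is of larger order than both.

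For example, let $s=d=2$, $\alpha=3/2$ and $k_n\asymp n^{1/6}$. Ignoring logarithms, those two rates are $n^{-2/5}$ and $n^{-5/12}$. The minimax rate is $n^{-11/30}$, and (2) gives at best $n^{-1/3}$.

## 6. Conclusion

In the twice-censored location model, under Assumptions **C**, **D**, **O** and **M**, one estimator retains the classical uniform rate with up to order $k_n^\star$ outliers. It improves on that rate when the errors are irregular enough and the outliers are fewer. Theorem 4.1 gives the cases in which the bound is sharp. We do not claim optimality for arbitrary error laws when $s>d$. The estimator needs $s$ and $k_n$, and a computationally efficient version remains to be found.

## Appendix. Proofs

Lemma A1 concerns the modulus, Lemma A2 the weights and Lemma A3 the fluctuations. Lemma A4 shows that the true function is admissible.

**Lemma A1.** *Let $Q,\mu$ be laws and $N$ a positive integer.*

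*(i) $\omega_K$ is nondecreasing in $K$, and*

$$\omega_K\le2\tau,\quad \omega_{NK}\le N\omega_K,\quad \omega_K(Q,Nr)\le N^2\omega_K(Q,r),\quad \omega_K(Q*\mu,r)\le\omega_K(Q,r).$$

*If $Q$ has a density, then $\omega_K(Q,r)\le\omega(Q,r)$.*

*(ii) If $\mu$ is carried by $[-b,b]$, then $\omega_K(Q,r)^{1/2}\le\omega_K(Q*\mu,r)^{1/2}+2\,\omega_K(Q,b)^{1/2}$.*

*(iii) $\Gamma(r,K)\le4\Gamma(r/2,K)$, and $\omega_K(P_r,\zeta r)\le2\zeta\,\Gamma(r/2,K)$ for $0<\zeta\le1/2$.*

*(iv) $\Gamma(r,K)\ge c\min(r^2,\tau r)$ for $r\le1$. Consequently $\rho_n=O(\bar\rho_n)$.*

*Proof.* We have $\Delta(x,y)=(x+y)\Upsilon\big(\frac{x-y}{x+y}\big)$, where $\Upsilon(z)=z^2/(1+|z|/\tau)$ is convex. So $\Delta$ is convex and positively homogeneous. Also $\Delta(x,y)\le\tau|x-y|$.

Next, $\sqrt\Delta$ is a metric. Indeed, $\Delta(x,y)$ increases when the segment between $x$ and $y$ is enlarged, which settles the triangle inequality for a third point outside the segment. Since $\tau\le1$, the denominator of $\Delta$ also increases, which settles it for a third point inside.

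Families of intervals can be translated, so negative shifts give the same $\omega_K$. Parts (i) and (ii) now follow from the inequalities of Jensen and Minkowski, and from splitting $NK$ intervals into $N$ groups.

For (iii), $P_r$ is the convolution of $P_{r/2}$ with the law of a uniform variable $V$ on $[0,r/2]$. The first inequality therefore follows from (i). For $0\le t\le r/2$, let $V'$ be $V+t$ modulo $r/2$. Then $V'$ is uniform, and $V+t-V'$ equals $r/2$ with probability $2t/r$ and is zero otherwise. Apply Jensen's inequality to $P_r(A-t)=\mathbb E P_{r/2}(A-V-t)$ and $P_r(A)=\mathbb E P_{r/2}(A-V')$.

For (iv), let $F$ be the distribution function of $P_r$, whose support has bounded length. Since $\int(F(y)-F(y-r))\,dy=r$, some $y$ has $x:=F(y)-F(y-r)\ge cr$. A long interval with right endpoint $y$ gives $\Gamma(r,1)\ge x^2/(2+x/\tau)$. Inserting this in (5) bounds $\rho_n$. □

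Until the end of the proof of Proposition 3.1, we work in an arbitrary model of $\mathcal N_n$. We call its regression function $m$ and its error law $Q=P*\mu$. The endpoints of $T$ move by $o(1)$ within $\mathcal N_n$. So, for large $n$, both $F^L(a_T)F^R(a_T)$ and $S^R(b_T)$ exceed a fixed $q>0$.

The constants in Lemmas A2 to A4 are uniform over $\mathcal N_n$ and do not depend on $C_0$. "With high probability" means on an event of the clean sample of probability $1-O(n^{-3})$, for all contaminations at once.

**Lemma A2.** *In each half there are variables $W_i^\circ$, depending only on the clean data of that half and vanishing when $\delta_i\ne0$, such that with high probability*

$$\max_i(\widehat W_i+|W_i^\circ|)\le C,\qquad \sum_i|\widehat W_i-W_i^\circ|\le Ck_n,\qquad \sum_i(W_i^\circ-W_i)^2\le C\log n.$$

*Moreover, $\widehat W_i>0$ implies $Y_i^*\in[a_T,b_T]$.*

*Proof.* Among any $k_n+1$ uncensored records at least one is clean, which gives the last claim. Because the weights are normalized, we may therefore start the integral defining $\widehat\Lambda$ at $a_T$.

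*Population identities.* Let $H_j,H$ be the population versions of $H_j^*,H^*$. Put $V=F^LS^TS^R$ and $\Lambda=\log(S^R(a_T)/S^R)$. On $[a_T,\infty)$ we have $H=F^L(1-S^TS^R)\ge q$ and $dH_2/H=dF^L/F^L$. On $[a_T,b_T]$,

$$V(t)=F^L(t)\int_t^\infty\frac{d(H_0+H_1)}{F^L},\qquad dH_1=V\,d\Lambda.$$

On this interval put $U=S^T+\kappa$ and $G(t)=\int_{a_T}^td\Lambda/U$. Then $V+\kappa\asymp U$, $\nu\le\kappa\le U$ and $\kappa G\le\log(1/q)$.

*The clean estimators.* Let $H_{jn},F_n,V_n,\Lambda_n$ be the estimators computed from the clean half. The Dvoretzky–Kiefer–Wolfowitz inequality and integration by parts give $|F_n-F^L|\le C\sqrt\nu$ on $[a_T,\infty)$.

Fix functions $0\le f_1\le C$ and $0\le f_2\le C/U$. With high probability, for $j=0,1$ and all $t\in[a_T,b_T]$,

$$\Big|\int_{[t,b_T]}f_1\,d(H_{jn}-H_j)\Big|\le C\sqrt{\nu U(t)},\qquad \Big|\int_{[a_T,t]}f_2\,d(H_{1n}-H_1)\Big|\le C\Big(\sqrt{\nu G(t)}+\frac{\nu}{U(t)}\Big). \tag{A1}$$

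To see this, apply Bernstein's inequality at $O(n^4)$ points between which $F^T+F^R$ increases by at most $n^{-4}$. The variances are at most $CU(t)$ and $CG(t)$. Monotonicity in $t$ covers the other points.

The first bound gives $|V_n-V-\kappa|\le C\sqrt{\nu U}$. Together with $V_n\ge\kappa\ge\nu$, this implies $V_n\asymp U$. With integrals over $[a_T,t]$,

$$\Lambda_n(t)-\Lambda(t)=\int\Big(\frac1{V_n}-\frac1{V+\kappa}\Big)dH_{1n}+\int\frac{d(H_{1n}-H_1)}{V+\kappa}-\int\frac{\kappa\,d\Lambda}{V+\kappa}.$$

The first integrand is bounded in absolute value by $C\sqrt\nu\,U^{-3/2}\le C/U$. By Cauchy–Schwarz, $\int\sqrt\nu\,U^{-3/2}dH_1\le C\sqrt{\nu G(t)}$. Hence (A1) shows that $w_n=e^{\Lambda_n}/(S^R(a_T)F_n)$ satisfies

$$\Big|w_n-\frac1{F^LS^R}\Big|\le C(z_1+z_2),\qquad z_1=\kappa G,\quad z_2=\sqrt\nu+\sqrt{\nu G}+\nu/U.$$

The functions $z_1,z_2$ and $\Lambda_n$ are bounded. Furthermore, $\mathbb EG(T)=\int S^Td\Lambda/U\le C$ and $\mathbb EU(T)^{-2}\le1/\kappa$. Bernstein's inequality gives $\sum z_1(T_i)\le Ck_n$ and $\sum z_2^2(T_i)\le C\log n$.

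For $\delta_i=0$, let $W_i'$ be the point nearest to $w_n(Y_i)$ within distance $Cz_2(Y_i)$ of $W_i$. Put $W_i'=0$ otherwise. Then

$$\sum(W_i'-W_i)^2\le C\log n,\qquad \sum\big|W_i'-\mathbf 1_{\{\delta_i=0\}}w_n(Y_i)\big|\le Ck_n.$$

*The effect of outliers.* Each measure $H_j^*-H_{jn}$ has total variation $O(\kappa)$. So $\widehat F-F_n$ and $\widehat V-V_n$ are $O(\kappa)$ on $[a_T,\infty)$. As $\widehat V\ge\kappa$, we get $\widehat V\asymp U$ on $[a_T,b_T]$. There,

$$|\widehat\Lambda(t)-\Lambda_n(t)|\le C\int_{[a_T,t]}\frac{dE}{U},\qquad dE=d|H_1^*-H_{1n}|+\kappa\,U^{-1}dH_{1n}.$$

The measure $E$ has mass $O(\kappa)$, because $\Lambda_n$ is bounded. Thus $\widehat\Lambda$ is bounded. By (A1), $H_{0n}([t,b_T])\le CU(t)$, so Fubini's theorem gives $\int|\widehat\Lambda-\Lambda_n|\,dH_{0n}\le C\kappa$.

Let $\widetilde W_i=e^{\widehat\Lambda(Y_i^*)}/(S^R(a_T)\widehat F(Y_i^*))$ for retained records, and zero otherwise. These weights are bounded. At most $3k_n$ records are corrupted or trimmed, so $\sum|\widetilde W_i-W_i'|\le Ck_n$.

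The mean of the $W_i'$ is $1+O(\sqrt\nu)$, by the inequalities of Hoeffding and Cauchy–Schwarz. The mean of the $\widetilde W_i$ differs from it by $O(\kappa)$. Dividing the $W_i'$ by their mean gives the required $W_i^\circ$. □

For a score $\phi$ and a scale $r$, define

$$\sigma^2(u)=\sum_j\phi_j^2\,Q_r(A_j-u),\qquad \lambda_a(u)=\mathbb E\,\phi^{[a]}(\varepsilon+u)=\lambda_0(u)+a\sigma^2(u).$$

We shall use the bound

$$|\lambda_a(u')-\lambda_a(u)|\le\sigma^2(u)+39\,\omega_K(Q_r,|u'-u|). \tag{A2}$$

To prove it, put $p_j=Q_r(A_j-u)$, $p_j'=Q_r(A_j-u')$, $\Delta_j=\Delta(p_j,p_j')$ and $x_j=|\phi_j||p_j'-p_j|$. Since $|\phi_j|\le\tau\le1$, we have $x_j^2\le(2\phi_j^2p_j+2x_j)\Delta_j$. Hence

$$7x_j\le7(2\phi_j^2p_j\Delta_j)^{1/2}+14\Delta_j\le\phi_j^2p_j+39\Delta_j.$$

Sum over $j$ and use $|\phi+a\phi^2|\le7|\phi|$.

Put $\xi=\log n/(nh^d)$. Given a function $p$, write $u_i=m(X_i)-p(X_i)$. Let $\mathrm{av}_1$ denote the average over the $N_1$ indices $i\in\mathcal I_1$ with $X_i\in\Omega$. Let $\mathrm{av}_B$ denote the average over the $i\in\mathcal I_2$ with $X_i\in B$. Both refer to the clean covariates.

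**Lemma A3.** *There are $C_1,C$ such that, with high probability, $N_1\ge l_0n/8$ and the following hold for every index $(r,h,K)$.*

*(i) For all $(\phi,p,t)\in\Theta$,*

$$\mathrm{av}_1[\lambda_{-5}(u_i+t)-\lambda_5(u_i)]-C\xi\le\frac{\widehat{\mathcal L}(\phi,p,t)}{N_1}\le\mathrm{av}_1[\lambda_{-3}(u_i+t)-\lambda_3(u_i)]+C\xi.$$

*(ii) If $nh^d\ge C_1k_n$, there is a set of scores, called regular, of $\widehat\Pi$-probability at least $7/8$, for which*

$$\mathrm{av}_B\,\lambda_{a-1}(u_i)-C\xi\le\widehat\Psi_B(\phi^{[a]},p)\le\mathrm{av}_B\,\lambda_{a+1}(u_i)+C\xi.$$

*This holds for $a=\pm1$, all $B\in\mathcal D_h$, and all polynomials $p$ of degree at most $\ell$ with coefficients bounded by $2n^2$.*

*Proof.* Take $C_1$ large. By Chernoff's bound, every dyadic cube with $nh^d\ge C_1k_n$ contains at least $l_0nh^d/8\ge2k_n$ clean covariates from each half.

Fix a half, a cube, $\phi$, $r$, $a$ and $p$. Let $\widehat S$ be the sum of $\widehat W_i\phi^{[a]}(Y_i^*-p(X_i^*))$ over the cube. Let $S^\circ$ and $S$ be the corresponding sums for the clean data, with weights $W_i^\circ$ and $W_i$. By Lemma A2,

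$$|\widehat S-S^\circ|\le C\tau k_n=C\log n. \tag{A3}$$

Put $v_i=\mathbb E_Z\,\phi^2(Y_i-p(X_i)+rZ)$. Then $|\phi^{[a]}(Y_i-p(X_i))|\le7\sqrt{v_i}$ and $\mathbb E[W_iv_i\mid X_i]=\sigma^2(u_i)$. Apply Bernstein's inequality conditionally on the covariates. With probability at least $1-3e^{-x}$,

$$\Big|S-\sum\lambda_a(u_i)\Big|\le\tfrac14\sum\sigma^2(u_i)+Cx,\qquad \sum W_iv_i\le2\sum\sigma^2(u_i)+Cx. \tag{A4}$$

Since $W_i\ge1$ when $\delta_i=0$, we also have $|S^\circ-S|\le\frac18\sum W_iv_i+98\sum(W_i^\circ-W_i)^2$. So (A4) and Lemma A2 imply

$$\Big|\widehat S-\sum\lambda_a(u_i)\Big|\le\tfrac12\sum\sigma^2(u_i)+C(x+\log n). \tag{A5}$$

Part (i) follows from a union bound over $\Theta$ and the indices, with $x=Ch^{-d}\log n$.

For (ii), define $\Pi^\circ$ like $\widehat\Pi$, but from the clean first half with weights $W_i^\circ$. By (A3), $\widehat\Pi\le n^{C_2}\Pi^\circ$ for some $C_2$.

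Call $\phi$ regular if (A4) holds in the second half with $x=C_3\log n$, for $a=\pm1$, all $B\in\mathcal D_h$, and all polynomials with coefficients in $n^{-s-3}\mathbb Z\cap[-2n^2,2n^2]$. For $C_3$ large, a fixed score is irregular with probability at most $n^{-C_2-5}$.

Now $\Pi^\circ$ is independent of the clean second half. By Markov's inequality, the irregular scores have $\Pi^\circ$-probability at most $n^{-C_2}/8$, except on an event of probability at most $8n^{-5}$. There are at most $n^2$ indices. So, with high probability, the irregular scores have $\widehat\Pi$-probability at most $1/8$ for every index.

The functions $\phi^{[a]},\lambda_a,\sigma^2$ are Lipschitz with constant $C/r\le Cn^s$. Hence (A5) extends from the grid to all the stated polynomials. Finally, dividing $\widehat S$ by the observed count instead of the clean count changes the average by at most $C\tau k_n/(nh^d)=C\xi$. □

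**Lemma A4.** *There is an integer $M_0$ such that $\widehat M\le M_0$ and $\|m\|_s\le M_0$ with high probability.*

*Proof.* We show that $(m,M_0)$ is admissible when $M_0\ge\|m\|_s$ is large.

If $nh^d<C_1k_n$, both averages in (3) are bounded by $C\tau\le CC_1\xi$, so every score accepts.

Otherwise, let $\phi$ be regular. Put $b_i=(m-m_B)(X_i)$ for $X_i\in B$, and $b_j'=(m-m_{B'})(X_j)$ for $X_j\in B'$. All these numbers lie in $[-M_0h^s,M_0h^s]$. Let $\bar\lambda$ be the average of $\lambda_0(u+b_i+b_j')$ over all pairs $(i,j)$.

Average Lemma A3(ii) over the choices $v=b_j'$. This shows that the infimum in (3) is at most $\bar\lambda+C\xi$. Averaging over $v=b_i$ shows that the supremum is at least $\bar\lambda-C\xi$. So $\phi$ accepts once $M_0\ge2C$. □

***Proof of Proposition 3.1.*** We work on the events of Lemmas A2 to A4. Put $e=m-\widehat g$, so that $\|e\|_s\le2M_0$. Set

$$\eta=10^{-3},\qquad \beta=d(1+1/s),\qquad \zeta=2^{-\beta-1}\eta/39.$$

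Below we choose a large $C_*$, a small $\theta\in(0,1)$, and then a large $C_0$.

Suppose that $\operatorname{osc}(e)>2C_*\rho_n$. Let $r_0$ be dyadic with $r_0\le\min(\operatorname{osc}(e),1)<2r_0$. As $\rho_n\to0$, we have $r_0\ge C_*\rho_n>\rho_n$ for large $n$. We shall find a score that both accepts and rejects $(\widehat g,\widehat M)$.

*Step 1: choice of the scale.* Put $K=K_{r_0}$. Let $j\ge0$ be the smallest integer with

$$\Gamma(2^{-j-1}r_0,K)\le2^\beta\,\Gamma(2^{-j}r_0,K).$$

It exists because $0<\Gamma\le2$. Put $r=2^{-j}r_0$ and $\gamma=\Gamma(r,K)$. Since $r_0$ violates (5),

$$\Gamma(2^{-i}r_0,K)>2^{i\beta}r_0^{-d/s}C_0\nu,\qquad 0\le i\le j. \tag{A6}$$

As $\beta\ge d/s$, each of the scales $2^{-i}r_0$ violates (5). None of them equals $\rho_n$, so $r>\rho_n$. By (5), Lemma A1(iii) and (A6),

$$C_0\nu\rho_n^{-d/s}\ge\Gamma(\rho_n,K)\ge(\rho_n/r)^2\gamma>(\rho_n/r)^2(r_0/r)^\beta r_0^{-d/s}C_0\nu.$$

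Rearranging gives $(r/\rho_n)^{\beta+2}>(r_0/\rho_n)^d\ge C_*^d$. Choose $C_*$ so that this forces $2\rho_n\le\zeta r$. Lemma A1 then gives

$$\omega_K(Q_r,\zeta r)\le\omega_K(P_r,\zeta r)\le\eta\gamma/39,\qquad \omega_K(Q_r,r)>0.9\,\gamma. \tag{A7}$$

By (A2), every score with $K$ steps therefore satisfies

$$\lambda_{a-1}(u)-\eta\gamma\le\lambda_a(u')\le\lambda_{a+1}(u)+\eta\gamma\qquad\text{for }|u'-u|\le\zeta r,\ |a|\le5. \tag{A8}$$

*Step 2: choice of the bandwidth.* Put $\upsilon=\theta\,2^{-j(1+1/s)}$, and let $h$ be dyadic with $h\le\upsilon r_0^{1/s}<2h$. Then $h^s\le\theta^sr$ and $K\le h^{-d}$.

Enclose a cube $B\in\mathcal D_h$ in a cube $\widetilde B\subset\Omega$ of side $\tilde h=\upsilon^{1/(s+1)}r_0^{1/s}$. On $\widetilde B$ we have $|e-e_{\widetilde B}|\le2M_0\tilde h^s$. Since $\operatorname{osc}(e)\le4M_0r_0$, the polynomial $e_{\widetilde B}$ oscillates by at most $Cr_0$ there. Markov's inequality for polynomials shows that the oscillation of $e$ on $B$ is at most

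$$Cr_0h/\tilde h+4M_0\tilde h^s\le C\theta^{s/(s+1)}r.$$

Choose $\theta$ so small that

$$\sup_{x,x'\in B}|e(x)-e(x')|+2M_0h^s\le\zeta r\qquad\text{for all }B\in\mathcal D_h. \tag{A9}$$

By (A6), $\xi\le(2/\theta)^d\gamma/C_0$. Choose $C_0$ so large that $M_0\xi$, $\log(4|\Theta|)/N_1$ and the terms $C\xi$ of Lemma A3 are each at most $\eta\gamma$. Since $\gamma\le2\tau$, we can also ensure $nh^d\ge C_1k_n$. Then $h\ge n^{-1/d}$ and $r\ge h^s\ge n^{-s}$, so $(r,h,K)$ is one of our indices.

*Step 3: most learned scores detect a shift.* By (A7), there are $t^*\in[0,r]$ and intervals $A_1,\dots,A_K$ such that $p_i=Q_r(A_i)$ and $p_i'=Q_r(A_i-t^*)$ satisfy $\sum\Delta(p_i',p_i)\ge0.9\gamma$. Take the heights

$$\phi_i^*=\frac1{12}\cdot\frac{p_i'-p_i}{p_i'+p_i+|p_i'-p_i|/\tau}.$$

They are bounded by $\tau$, and for this score

$$\lambda_{-6}(t^*)-\lambda_6(0)\ge\Big(\frac1{12}-\frac6{144}\Big)\sum\Delta(p_i',p_i)\ge\frac{0.9\,\gamma}{24}.$$

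Round the endpoints and $t^*$ down to the grid, and the heights towards zero. The density of $Q_r$ is at most $2/r$, so the left side changes by $O(Kn^{-s-3}/r)=O(n^{-2})$. As $\gamma\ge\nu$, it remains at least $30\eta\gamma$.

Let $p^*$ be the piecewise Taylor polynomial of $m$ with rounded coefficients. Then $|m-p^*|\le2M_0h^s\le\zeta r$. Lemma A3(i) and (A8) give

$$\widehat{\mathcal L}(\phi^*,p^*,t^*)/N_1\ge27\eta\gamma.$$

The triples with $\widehat{\mathcal L}\ge\max\widehat{\mathcal L}-\log(4|\Theta|)$ have $\widehat\Pi$-probability at least $3/4$. Since $\frac14+\frac18+\frac12<1$, one of them, say $(\phi,p,t)$, has a score that is regular and accepts $(\widehat g,\widehat M)$.

For this triple, Lemma A3(i) gives $\mathrm{av}_1[\lambda_{-3}(u_i+t)-\lambda_3(u_i)]\ge25\eta\gamma$. Hence some $u^*$ with $|u^*|\le Cn$ satisfies

$$\lambda_{-3}(u^*+t)-\lambda_3(u^*)\ge25\eta\gamma. \tag{A10}$$

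*Step 4: contradiction.* The function $e$ is continuous and $0\le t\le\operatorname{osc}(e)$. So there are $x,x'\in\Omega$ with $e(x)-e(x')=t$. Let $B,B'\in\mathcal D_h$ contain $x,x'$, and put $u=u^*-e(x')$. Then $|u|\le n^2$.

For $X_i\in B$ and $|v|\le\widehat Mh^s$, (A9) shows that $m(X_i)-\widehat g_B(X_i)+u+v$ is within $\zeta r$ of $u^*+t$. The corresponding quantity on $B'$ is within $\zeta r$ of $u^*$.

By Lemma A3(ii) and (A8), the infimum in (3) is at least $\lambda_{-3}(u^*+t)-2\eta\gamma$. The supremum is at most $\lambda_3(u^*)+2\eta\gamma$. By (A10), their difference is at least $21\eta\gamma$, whereas $\widehat M\xi\le\eta\gamma$. So $\phi$ does not accept $(\widehat g,\widehat M)$, a contradiction. □

***Proof of Theorem 3.1.*** Return to model (1). Let $t_n=C_4(\sqrt\nu+\kappa)$, and evaluate the sum in (4) at $t=\sup_\Omega e+t_n$.

In every term with positive weight, the argument of $\psi$ is bounded. For an uncorrupted record it is at most $\varepsilon_i-t_n$. By Lemma A2, Cauchy–Schwarz, Hoeffding's inequality and **M**, the sum is, with high probability, at most

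$$\sum_{i\in\mathcal I_2,\,X_i\in\Omega}W_i\,\psi(\varepsilon_i-t_n)+C\big(k_n+\sqrt{n\log n}\big)\le-cnt_n+C\big(k_n+\sqrt{n\log n}\big).$$

This is negative for $C_4$ large. In the same way, the sum is positive at $t=\inf_\Omega e-t_n$. By monotonicity, $\widehat c$ lies between these two points. Therefore

$$\sup_\Omega|\widehat m-m|=\sup_\Omega|\widehat c-e|\le\operatorname{osc}(e)+t_n.$$

Proposition 3.1 and the Borel–Cantelli lemma complete the proof. □

**Lemma A5.** *Let the error law $Q$, which may depend on $n$, have a density $f$. Suppose that $0<r_n=O(\bar\rho_n)$ and $nr_n^{d/s}\omega(Q,r_n)\le A\log n$ for a constant $A$. Then $r_n$ is a lower rate for $Q$.*

*Proof.* Write $\omega=\omega(Q,r_n)$. For $0\le t\le r_n$, put $f_t=f(\cdot-t)$, $D=\{|f_t-f|\le\tau f\}$ and $v=(f_t-f)\mathbf 1_D$. The denominator of $\Delta(f_t,f)$ is at most $4f$ on $D$, and at most $4|f_t-f|/\tau$ outside $D$. Hence

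$$\int\frac{v^2}{f}\le\min(4\omega,\tau^2),\qquad \Big|\int v\Big|\le\int_{D^c}|f_t-f|\le\frac{4\omega}{\tau}.$$

Scale down the positive or the negative part of $v$ to obtain $\tilde v$ with integral zero. Then $\tilde f_t=f+\tilde v$ is a density, and

$$\chi^2(\tilde f_t,f)\le\min(4\omega,\tau^2),\qquad \mathrm{TV}(\tilde f_t,f_t)\le4\omega/\tau.$$

Let $h$ be dyadic with $h\le\theta r_n^{1/s}<2h$, where $\theta$ is small. There are $J\ge h^{-d}/2$ cubes in $\mathcal D_h$ with design probability at most $2h^d$. Let $x_1,\dots,x_J$ be their lower corners, and put

$$m_j=m+h^s\chi((\cdot-x_j)/h).$$

Here $\chi\ge0$ is a fixed nonzero smooth function supported in $(0,1)^d$. If $\chi$ and $\theta$ are small enough, then $m_j\in\mathcal M_n$ and $0\le m_j-m\le r_n$. Also $\operatorname{osc}(m_j-m_{j'})\ge ch^s$ for $j\ne j'$.

Let $\mathbb P_0$ and $\mathbb P_j$ be the laws of one clean triplet under $m$ and $m_j$. Let $\widetilde{\mathbb P}_j$ be its law when $T-m(X)$ has conditional density $\tilde f_t$, with $t=(m_j-m)(X)$. Censoring does not increase total variation or Kullback–Leibler divergence, so

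$$n\,\mathrm{TV}(\widetilde{\mathbb P}_j,\mathbb P_j)\le8\theta^dAk_n,\qquad n\,\mathrm{KL}(\widetilde{\mathbb P}_j,\mathbb P_0)\le\min(8\theta^dA\log n,\ n\tau^2).$$

Take $8\theta^dA\le1/2$. A maximal coupling turns the clean sample into an iid sample from $\widetilde{\mathbb P}_j$. By Chebyshev's inequality, it changes at most $k_n$ records with probability $1-o(1)$. We use this as the contamination, and make no change when more records would be needed.

If $k_n\le n^{2/3}$, then $\log J\ge c\log n$, with $c$ independent of $\theta$. Otherwise $n\tau^2\le n^{-1/3}\log^2n$, while still $J\to\infty$. In both cases, for small $\theta$ and large $n$, Fano's inequality shows that any rule for recovering $j$ errs with average probability at least $3/4-o(1)$. An estimator with $\operatorname{osc}(\tilde m-m_j)<ch^s/2$ recovers $j$, and $h^s\asymp r_n$. □

**Lemma A6.** *In cases (a) to (d) of Theorem 4.1, $\Gamma(r,K_r)\asymp\omega(P,r)$ for small $r$, uniformly in $\tau\in(0,1]$.*

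*Proof.* The inequality $\Gamma(r,K_r)\le\omega(P,r)$ follows from Lemma A1. For the converse, note that $\Delta$ is within a factor $2$ of

$$\widetilde\Delta(x,y)=\min\big((\sqrt x-\sqrt y)^2,\ \tau|x-y|\big).$$

(a) Finite Fisher information gives $\int(\sqrt{f_t}-\sqrt f)^2\le Ct^2$ and $\int|f_t-f|\le Ct$. So $\omega(P,r)\le C\min(r^2,\tau r)$, and Lemma A1(iv) applies.

(b) Bounded variation gives $\omega(P,r)\le C\tau r$. Let $f$ have distinct one-sided limits $f_-,f_+$ at $y_0$. The intervals $(y_0-r,y_0]$ and $(y_0+r,y_0+2r]$ have $P_r$-masses $rf_-+o(r)$ and $rf_++o(r)$. Hence $4\Gamma(r,1)\ge\omega_1(P_r,2r)\ge c\tau r$.

(d) Here $\omega(P,r)\le C\tau r^\alpha$. The interval $(-1-2r,-1]$ has $P_r$-mass zero, and $(-1,-1+2r]$ has mass at least $cr^\alpha$. Hence $\Gamma(r,1)\ge c\tau r^\alpha$.

(c) A log-concave density has bounded variation, so by (b) we may assume that it is continuous. It is then positive and Lipschitz near a mode. By Lemma A1(iv), $\omega(P,r)\ge c\Upsilon(r)$.

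Along a monotone sequence, the sum of $\widetilde\Delta$ over consecutive terms is at most its value at the two ends. Apply this to $f(y),f(y+t),\dots,f(y+Nt)$ with $t\le r/N$, and integrate in $y$. The points $y$ for which $[y,y+Nt]$ contains the chosen mode contribute at most $CrN\Upsilon(t)\le C\Upsilon(r)$. Thus, with $C$ independent of $N$,

$$\omega(P,r/N)\le C\,\omega(P,r)/N. \tag{A11}$$

Next, let $t$ attain the supremum in $\omega(P,r)$. By log-concavity, $z=(f_t-f)/(f_t+f)$ is monotone on the interval where it is defined. So the sets $A=\{2^{-i-1}<\pm z\le2^{-i}\}$, $0\le i<i_0$, are intervals. Each satisfies

$$\Delta\big(P(A-t),P(A)\big)\ge\tfrac14\int_A\Delta(f_t,f).$$

The remaining set contributes at most $2\Upsilon(2^{-i_0})$ to $\omega(P,r)$. By convexity of $\Upsilon$, this is at most $\omega(P,r)/2$ for some $i_0=O(\log(1/r))$. Therefore $\omega_{2i_0}(P,r)\ge\omega(P,r)/8$.

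Apply Lemma A1(ii) with $\mu$ the law of $rZ/N$. With Lemma A1(i) and (A11), we obtain

$$\big(\omega(P,r)/8\big)^{1/2}\le N\,\Gamma(r/N,2i_0)^{1/2}+2\big(C\omega(P,r)/N\big)^{1/2}.$$

Fix $N$ large enough to absorb the last term. For small $r$ we have $2i_0\le K_{r/N}$, so $\omega(P,r/N)\le\omega(P,r)\le C\,\Gamma(r/N,K_{r/N})$. □

***Proof of Theorem 4.1.*** (i) By (5) and Lemma A6, $n\rho_n^{d/s}\omega(P,\rho_n)\le C\log n$, so Lemma A5 applies. As $\omega(P,\cdot)$ is nondecreasing, the same inequality bounds $\rho_n$ by a constant times the solution of (6). Conversely, every dyadic number below that solution satisfies (5).

(ii) Write $\rho=\rho_n$. The law $P_{2\rho}$ has density $f(y)=P_\rho((y-\rho,y])/\rho$. Put $A_{y,i}=(y+(i-1)\rho,\,y+i\rho]$. By homogeneity, for $0\le t\le\rho$,

$$\int\Delta(f_t,f)=\frac1\rho\int_0^\rho\sum_{i\in\mathbb Z}\Delta\big(P_\rho(A_{y,i}-t),P_\rho(A_{y,i})\big)\,dy.$$

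The sum has at most $C/\rho$ nonzero terms, and $1/\rho\le K_\rho$ because $s\le d$. Lemma A1(i) gives $\omega(P_{2\rho},\rho)\le C\,\Gamma(\rho,K_\rho)$, so Lemma A5 applies. The models used in that lemma belong to $\mathcal N_n$, and Proposition 3.1 supplies the matching upper bound.

(iii) Since $\omega(P,r)\le C\tau r$, Lemma A5 applies with $r_n=\kappa^{s/(s+d)}$. The last claim follows from this and Remark 3.1. □

***Proof of Corollary 5.1.*** The proof of Lemma A6 shows that $\omega(P,r)$ has order $\min(r^2,\tau r)$, $\tau r$ and $\tau r^\alpha$ in the first, third and fourth rows.

In the second row the density is log-concave. The points within $2r$ of an endpoint contribute order $\tau r^\alpha$. At distance $y\ge2r$ from the nearer endpoint, $f\asymp y^{\alpha-1}$ and $|f_t-f|\le Cfr/y$ for $t\le r$. For $t=r$ and $y\le1/2$ this bound has the exact order. Consequently,

$$\omega(P,r)\asymp\tau r^\alpha+\int_r^1y^{\alpha-1}\min\Big(\frac{r^2}{y^2},\frac{\tau r}{y}\Big)dy\asymp\min\big(r^\alpha\tau^{2-\alpha},\ \tau r\big).$$

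Solving (6) with $\tau=\log n/k_n$ gives the four rates. □
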